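# Kernel Regression on Constant Labels Can Produce Any Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel critics are attractive in offline reinforcement learning (RL) because their predictions decay away from the data. This decay is pessimistic only for positive values, which suggests adding a constant to the labels. We ask what kernel regression does with that constant. For the Gaussian and Sinc kernels, in every dimension $d\ge2$, it can do anything. Take any dataset whose labels all equal 1. By adding near-duplicates of one sample, also labelled 1, the ridgeless critic can be made to approximate any continuous function consistent with the original data. More generally, we determine all critics reachable from the exact labels of any target that is a native-space function plus a polynomial. The proof shows that a generic function in these spaces is determined, up to scale, by an arbitrarily small piece of its real zero set. We also give an explicit Gaussian construction of polynomial size. In contrast, Laplacian and Matérn critics of shifted native-space targets vanish at a rate independent of the dataset and the ridge.

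## 1 Introduction

Kernel Value Regression (KVR), introduced by Lee et al. [1], controls value overestimation through the decay of kernel ridge regression (KRR) away from its training inputs. Their analysis assumes a positive ridge, while their algorithm is ridgeless and uses random features of the Sinc kernel. They also observe that decay toward zero is harmful when the true values are negative, and leave a suitable reward transformation to future work.

The obvious transformation is a shift. Adding $c>0$ to every label adds $c\,I_X1$ to the critic, where $I_X1$ is the regression of the constant 1 on the inputs $X$. The shift penalizes an unsupported action exactly when $I_X1<1$ there. This leads to our question: *if the labels are exact values of one fixed function, even a constant, and only the sample locations vary, which critics can result?*

A large Lebesgue constant does not answer this, because it lets the labels be chosen after the locations. Indeed, in one dimension the Gaussian interpolants of an entire function converge to it along every bounded sequence of distinct nodes [2]. We show that higher dimensions behave as differently as possible.

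- **All reachable critics.** For a target shifted out of the native space, the only constraint is agreement with the original data. For a target in the native space, there is exactly one more constraint (Theorem 1).
- **An explicit rate.** With the Gaussian kernel, $N$ samples labelled 1 in an arbitrarily small ball can produce a value of order $N^{1/6}$, and never one above $\sqrt N$ (Theorem 2).
- **Kernels that tolerate shifts.** Heavy spectral tails give a vanishing bound that involves neither $N$, the ridge, nor the spacing of the data (Theorem 3).

## 2 Preliminaries

**Kernels.** Let $k(x,x')=\int e^{i\xi\cdot(x-x')}\rho(\xi)\,d\xi$, where $\rho$ is an even probability density on $\mathbb R^d$. Its native space (RKHS) $\mathcal H$ consists of the real functions $h(x)=\int e^{i\xi\cdot x}\tilde h(\xi)\,d\xi$ with $\|h\|^2=\int|\tilde h|^2/\rho<\infty$. We call $\tilde h$ the spectrum of $h$.

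The kernel is *light-tailed* if $\Omega=\{\rho>0\}$ is an open neighbourhood of 0, $\rho$ is continuous on $\Omega$, and $\int e^{R|\xi|}\rho<\infty$ for every $R$. The Gaussian and Sinc kernels are light-tailed.

**Regression.** For a finite set $X$ with kernel matrix $K$, put $k_x=(k(x,x_i))_i$ and

$$I_X^\lambda f(x)=k_x^\top(K+\lambda I)^{-1}f|_X,\qquad I_X=I_X^0 .$$

On $\mathcal H$, the map $I_X$ is the orthogonal projection onto $\operatorname{span}\{k(x_i,\cdot)\}$.

**Targets.** A target is *admissible* if $f=f_0+b$, where $f_0\in\mathcal H$ and $b$ is a real function whose spectrum is a distribution with compact support in $\Omega$. Every polynomial $b$ qualifies, including constant shifts and the quadratic value functions of linear control. Functions in $\mathcal H$ vanish at infinity, so a nonzero polynomial $b$ gives $f\notin\mathcal H$.

## 3 Reachable Critics

We first describe what light-tailed kernels can produce. We then quantify the effect, identify kernels that avoid it, and give a small example. Proofs of the numbered results are in Appendix B.

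### 3.1 Theoretical Analysis

In this subsection, $d\ge2$, the kernel is light-tailed, and $f=f_0+b$ is admissible. Fix a finite set $X_0$, a sample $x_0\in X_0$, and an arbitrarily small open neighbourhood $U$ of $x_0$.

Let $E=\mathcal H+\mathbb Rb$. If $b\notin\mathcal H$, declare $b$ a unit vector orthogonal to $\mathcal H$. Let $E_0$ be the subspace of functions vanishing on $X_0$.

**Lemma 1 (Rigidity of zero sets).** *There is a dense $G_\delta$ set of functions $S\in E_0$ with the following property. Every $h\in E$ that vanishes on $\{x\in U:S(x)=0\}$ is a scalar multiple of $S$.*

Samples placed on this zero set therefore reveal everything about the target except its component along $S$. Since $S$ can be chosen almost freely, so can the regression error.

**Theorem 1 (Reachable critics).** *Let $\mathcal R$ be the closure, in the norm of $\mathcal H$, of $\{I_{X_0\cup Y}f:\ Y\subset U\text{ finite}\}$.*

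1. *If $f\notin\mathcal H$, then $\mathcal R=\{g\in\mathcal H:\ g=f\text{ on }X_0\}$.*
2. *If $f\in\mathcal H$, then $\mathcal R=\{g\in\mathcal H:\ g=f\text{ on }X_0,\ \langle g,f-g\rangle=0\}$.*

Every such interpolant satisfies these constraints. Theorem 1 says that there are no others, however smooth the target and however small $U$.

**Corollary 1 (Exact worst-case overestimation).**

1. *Let $f\notin\mathcal H$, for example $f=1$. Let $G$ be any continuous function with $G=f$ on $X_0$. For every compact $\mathcal C$ and $\varepsilon>0$, some finite $Y\subset U$ gives $\sup_{\mathcal C}|I_{X_0\cup Y}f-G|<\varepsilon$.*
2. *Let $f\in\mathcal H$. Put $r=f-I_{X_0}f$, and let $\sigma(x)^2=1-k_x^\top K^{-1}k_x$ be computed on $X_0$. Then, for every $x$,*

$$\sup_{Y\subset U\text{ finite}}\big(I_{X_0\cup Y}f(x)-f(x)\big)=\tfrac12\big(\|r\|\,\sigma(x)-r(x)\big).$$

For $f\in\mathcal H$, the worst overestimation thus tends to $\|r\|/2$ far from the data. After any nonzero shift of $f$, it is infinite at every point outside $X_0$. Each individual critic still vanishes at infinity, but not uniformly over datasets.

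### 3.2 How Many Samples Are Needed

Lemma 1 uses Baire's theorem and gives no sample count. For the Gaussian kernel, an independent construction does.

**Theorem 2 (Overshoot of a constant).** *Let $k(x,x')=e^{-|x-x'|^2/2}$ and $d\ge2$. Every set $X$ of $N$ points satisfies $\sup|I_X1|\le\sqrt N$. Conversely, there is an absolute constant $c>0$ such that, for every $N$, every ball centred at 0 contains a set $X$ of at most $N$ points with*

$$\max_{|x|=\sqrt2}I_X1(x)\ge cN^{1/6}.$$

### 3.3 Uniform Vanishing for Heavy-Tailed Kernels

**Theorem 3.** *Suppose $\rho$ is smooth and positive, with $|\partial^\alpha\rho|\le C_\alpha\rho$ for every multi-index $\alpha$. For every finite $X$, $\lambda\ge0$, $f_0\in\mathcal H$ and $c\in\mathbb R$,*

$$|I_X^\lambda(f_0+c)(x)|\le\|f_0\|+C|c| .$$

*If also $\rho(\xi+\eta)\le C'(1+|\eta|)^s\rho(\xi)$ for some $C',s$, then for every $m\ge1$,*

$$|I_X^\lambda(f_0+c)(x)|\le C_m\,\frac{\|f_0\|+|c|}{(1+\operatorname{dist}(x,X))^m}.$$

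*The constants depend only on $\rho$ and $m$.*

Both hypotheses hold for all Matérn kernels and for the Laplacian kernel $e^{-\|x-x'\|_1}$, whose spectral density is a product of Cauchy densities. Among the Gaussian, Laplacian and Sinc kernels compared in [1], only the Laplacian therefore has a vanishing property that is uniform over datasets.

### 3.4 Didactic Example

In high dimension, overshoot does not even require clustered data. Use the Gaussian kernel and the $N\ge3$ points $\sqrt{\log(N-1)}\,\mathbf e_j\in\mathbb R^N$. All off-diagonal entries of $K$ equal $1/(N-1)$, so $K^{-1}\mathbf 1=\mathbf 1/2$ and

$$I_X1(0)=\frac{N}{2\sqrt{N-1}}.$$

For $N=256$, labels equal to 1 give a value above 8, although $K$ has condition number about 2. The upper bound of Theorem 2 is thus tight within a factor of 2 when $d\ge N$.

## 4 Research Q&A

In Q1–Q3, the kernel is light-tailed and $d\ge2$.

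**Q1. Does full coverage repair the critic?**

**A:** No. *For every admissible $f\notin\mathcal H$, every open ball contains a dense sequence of distinct nodes along which the interpolants have $\limsup=+\infty$ and $\liminf=-\infty$ almost everywhere in $\mathbb R^d$.*

At stage $n$, add the $n$-th point of a fixed dense sequence, unless it is already present. Let $\mathcal C_n$ be $\{|x|\le n\}$ minus an open neighbourhood of the current nodes of measure at most $2^{-n}$. By Corollary 1, further nodes in the ball give $(-1)^nI_Xf\ge n$ on $\mathcal C_n$. By Borel–Cantelli, almost every $x$ lies in all but finitely many $\mathcal C_n$.

For the Gaussian kernel, this statement is false when $d=1$ [2].

**Q2. Can Bellman backups diverge on constant rewards?**

**A:** Yes, for every discount $\gamma\in(0,1)$. Take one state, a closed ball $\mathcal A\subset\mathbb R^d$ of actions, and reward 1 everywhere. Fitted Q-iteration from $Q_0=0$ reads

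$$Q_{t+1}=\big(1+\gamma\max_{\mathcal A}Q_t\big)\,I_X1 .$$

By Corollary 1, every nonempty open subset of $\mathcal A$ contains a dataset with $\max_{\mathcal A}I_X1\ge2/\gamma$. Then $Q_{t+1}\ge2^t$ at the logged actions themselves.

**Q3. Do a ridge or random features remove the effect?**

**A:** Not in the worst case. Repeating every sample $M$ times replaces $\lambda$ by $\lambda/M$, so every critic in $\mathcal R$ is also reachable at any fixed ridge. For a fixed dataset, the random Fourier feature interpolant converges almost surely to $I_Xf$, uniformly on compact sets, as the number of features grows. Also, $I_Xf$ depends continuously on distinct nodes, so the bad datasets form an open set.

**Q4. Is analyticity of the kernel the cause?**

**A:** Analyticity alone is not enough. Consider $\rho\propto\exp(-(1+|\xi|^2)^{a/2})$ with $a>0$ and $d\ge2$. Theorem 3 applies when $a\le1$, and Theorem 1 when $a>1$. Hence $\sup_X\sup_x|I_X1(x)|$ is finite **if and only if** $a\le1$. The kernel is real-analytic at $a=1$ and entire for $a>1$.

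## 5 Conclusion and Limitations

For Gaussian and Sinc critics, sample locations alone can turn a constant shift of the labels into an arbitrary function off the data. For Laplacian and Matérn critics, the effect of a shift is bounded and local.

These are worst-case results for fixed kernels. The datasets of Theorems 1 and 2 are very ill-conditioned. We do not show that a trained encoder produces them, and we do not analyse learned frequencies or behaviour cloning. The results therefore do not contradict the benchmark performance of KVR. The constants in Theorem 3 depend on the dimension, and the true exponent in Theorem 2 remains open for fixed $d$.

## References

[1] J. Lee, J. Jeon, H. Kim, M. Kang. Kernel value regression in offline reinforcement learning. *NeurIPS*, 2026.

[2] D. Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. arXiv:1205.5961.

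[3] T. Karvonen, Y. Suzuki. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473.

[4] T. Karvonen, C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974.

[5] T. Ehring, M.-P. Vogel, B. Haasdonk. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262.

[6] E. Vazquez, J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479.

[7] T. Hangelbroek, F. J. Narcowich, J. D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. arXiv:0909.0033.

[8] R. Schaback. Multivariate interpolation by polynomials and radial basis functions. *Constr. Approx.* 21, 2005.

[9] J. M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.

[10] B. F. Logan. Information in the zero crossings of bandpass signals. *Bell Syst. Tech. J.* 56, 1977.

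[11] S. Curtis, S. Shitz, A. Oppenheim. Reconstruction of nonperiodic two-dimensional signals from zero crossings. *IEEE Trans. ASSP* 35, 1987.

[12] K. Zhu. Maximal zero sequences for Fock spaces. arXiv:1110.2247.

[13] R. Lyons, A. Zhai. Zero sets for spaces of analytic functions. arXiv:1705.03914.

[14] G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

[15] H. Sun et al. Exploit reward shifting in value-based deep-RL. *NeurIPS*, 2022.

[16] D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

[17] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[18] J. Vybíral. A variant of Schur's product theorem and its applications. arXiv:1909.11726.

# Appendix

## A Related Work

**Interpolation outside the native space.** The closest result is Yarotsky's univariate convergence theorem [2]. In higher dimensions, Karvonen and Suzuki [3] note that nodes on a sphere cannot recover a function vanishing there. Karvonen and Oates [4] make a broader case against the Gaussian kernel.

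Interpolants of a non-native target on dense nodes have unbounded native norm [5], but this is compatible with pointwise convergence. Banach–Steinhaus arguments give divergence for some continuous target when Lebesgue constants are unbounded [6]. Theorem 1 instead fixes the target and identifies every limit.

The stability results for Sobolev kernels in [5, 7] cover all continuous targets on quasi-uniform nodes. Theorem 3 covers fewer targets on arbitrary nodes, using a commutator estimate in the spirit of Combes and Thomas [9]. The coalescing nodes in Theorem 2 are a device from the theory of flat limits [8].

**Zero crossings.** Recovery from zero crossings goes back to Logan [10]. Curtis, Shitz and Oppenheim [11] treat band-limited functions in the plane under an irreducibility assumption, and we use their passage from real to complex zeros. Zhu [12] studies zero sequences that determine a univariate Fock function up to scale. Lyons and Zhai [13] use random series to construct zero sets with uniqueness properties. Lemma 1 proves that local rigidity is generic for every light-tailed kernel, with no irreducibility assumption.

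**Value-based RL.** Gordon [14] links the divergence of fitted value iteration to regressors that exaggerate their labels. Sun et al. [15] use reward shifts to obtain conservatism. Maran and Szepesvári [16] control misspecification in kernel bandits through Lebesgue constants.

## B Proofs and Analysis

### B.1 Detailed Preliminaries

Sections B.1–B.3 use the setting of Section 3.1. Write $B_R$ for the closed ball of radius $R$ in $\mathbb C^d$, and $z\cdot z=\sum z_j^2$.

**Entire extensions.** By Cauchy–Schwarz and the tail assumption, each $h\in E$ extends to an entire function with $\sup_{B_R}|h|\le C_R\|h\|$. By Montel's theorem, weakly convergent sequences in $E$ converge locally uniformly.

**A dense subspace.** Let $\mathcal D$ be the real functions with spectrum in $C_c^\infty(\Omega)$. It is dense in $\mathcal H$. Since $E_0$ is closed and has finite codimension, $\mathcal D_0=(\mathcal D+\mathbb Rb)\cap E_0$ is dense in $E_0$.

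For each $R$, some $\varphi\in\mathcal D$ has no zero in $B_R$: take its spectrum to be a narrow positive bump at 0. Then $\varphi p\in\mathcal D_0$ for every real polynomial $p$ vanishing on $X_0$.

**Zero sets.** For an entire function $S$, let $Z(S)$ be its complex zero set. The *regular zeros* $Z^*(S)=\{S=0,\ \nabla S\ne0\}$ form a complex manifold. We use these standard facts [17]:

- The closure of a connected component of $Z^*(S)$ is an irreducible analytic set of dimension $d-1$.
- For $d\ge2$, such a set is unbounded, and a holomorphic function attaining its maximum modulus on it is constant there.
- A connected complex manifold stays connected when a proper analytic subset is removed.

**Stability.** *Let $S_n\to S$ locally uniformly, and let $z_n\to z$ and $z_n'\to z'$ be zeros of $S_n$. If $z,z'$ lie in one component of $Z^*(S)$, then $z_n,z_n'$ lie in one component of $Z^*(S_n)$ for large $n$.*

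Indeed, each point of $Z^*(S)$ has a polydisc neighbourhood in which, for large $n$, $Z(S_n)$ is a connected regular graph converging to $Z(S)$. Cover a path from $z$ to $z'$ by finitely many such polydiscs.

### B.2 Proof of Lemma 1

We show that a generic $S$ has a connected zero set and divides no element of $E_0$ other than its scalar multiples.

**Proposition 1.** *Let $O_R$ be the set of $S\in E_0$ whose zeros in $B_R$ all lie in a single component of $Z^*(S)$. Then $O_R$ is open and dense in $E_0$.*

*Proof.* Suppose $S_n\to S\in O_R$ with $S_n\notin O_R$. Choose zeros $z_n,z_n'\in B_R$ of $S_n$, possibly equal, that lie in no common component of $Z^*(S_n)$. Convergent subsequences contradict stability. Hence $O_R$ is open.

For density we use a classical degeneration: add a distant component crossing all the others, then smooth the crossings. Start from any $S_0\in\mathcal D_0$.

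*Step 1: make the zeros in $B_R$ regular.* Take $\varphi\in\mathcal D$ without zeros in $B_{R+1}$. Let $\mathcal P$ be the real polynomials of degree at most $|X_0|+1$ vanishing on $X_0$. For $z\notin X_0$, evaluation at $z$ maps $\mathcal P$ onto $\mathbb R$ if $z$ is real, and onto $\mathbb C$ otherwise. This follows by interpolating on $X_0\cup\{z,\bar z\}$.

Apply the parametric Sard theorem separately to the real and the non-real points. For almost every $p\in\mathcal P$, all zeros of $S_0+\varphi p$ in $B_R\setminus X_0$ are regular. At a point of $X_0$, the gradient vanishes only for $p$ in a proper affine subspace.

After a small perturbation we may therefore assume $Z(S_0)\cap B_R\subset Z^*(S_0)$. By compactness, only finitely many components $C_1,\dots,C_J$ of $Z^*(S_0)$ meet $B_R$.

*Step 2: find a quadric crossing every $C_i$.* Choose $\delta>0$ such that the closed $2\delta$-neighbourhood of $\operatorname{supp}\tilde S_0$ lies in $\Omega$. Let $\psi\ne0$ be a real radial function with spectrum in $C_c^\infty(\{|\xi|<\delta\})$. Then $\psi(z)=\Psi(z\cdot z)$ for a nonconstant entire function $\Psi$.

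For $(a,s)\in\mathbb C^d\times\mathbb C$, put $q_{a,s}(z)=(z-a)\cdot(z-a)-s$. Call $(a,s)$ *good for $C_i$* if some $p\in C_i$ satisfies

$$q_{a,s}(p)=0,\qquad p-a\notin\mathbb C\,\nabla S_0(p),\qquad \psi(\bar p-a)\ne\psi(p-a).\tag{1}$$

The good parameters form an open set, by the implicit function theorem. We claim that they meet every nonempty open set $W\subset\mathbb C^{d+1}$.

Suppose first that no $q_{a,s}$ with $(a,s)\in W$ vanishes anywhere on $\overline{C_i}$, and fix one such $q$. All small affine perturbations of $q$ also have parameters in $W$. Hence $|q(z)|\ge\epsilon(1+|z|)$ on $\overline{C_i}$ for some $\epsilon>0$. Then $1/q$ is holomorphic and nonzero on $\overline{C_i}$ and tends to 0 at infinity. This contradicts the maximum principle.

So $q_{a,s}(p)=0$ for some $p\in\overline{C_i}$ and $(a,s)\in W$. Move $p$ slightly to a non-real point of $C_i$, and then move $a$ slightly, keeping $s=(p-a)\cdot(p-a)$.

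The second condition in (1) excludes only a line of values of $a$. The third also excludes only a proper analytic subset. Otherwise $p-\bar p$ would be a period of $\psi$, forcing $\tilde\psi(\xi)(e^{i\xi\cdot(p-\bar p)}-1)\equiv0$, which is impossible. This proves the claim.

Consequently, for any $M$ there is a pair $(a,s)$, good for every $C_i$, with

$$|a|<1,\qquad s\Psi'(s)\ne0,\qquad|\Psi(s)|>M.$$

Let $p_i\in C_i$ be the points given by (1), which are non-real. The quadric $Q=Z(q_{a,s})$ is a connected complex manifold, since $s\ne0$ and $d\ge2$.

*Step 3: add the quadric at small cost.* Put

$$\mu(z)=1-\frac{\psi(z-a)}{\Psi(s)},\qquad \mu^*(z)=\overline{\mu(\bar z)},\qquad S_1=S_0\,\mu\mu^* .$$

On $Q$ we have $\mu=0$ and $\nabla\mu\ne0$. By (1), $\mu^*(p_i)\ne0$.

The spectrum of $\mu\mu^*-1$ is smooth and supported in $\{|\xi|\le2\delta\}$. It and each of its derivatives are $O(1/M)$, uniformly in $|a|<1$. Convolving with $\tilde S_0$ gives $S_1\in\mathcal D_0$ and $\|S_1-S_0\|=O(1/M)$.

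For large $M$, the function $\mu\mu^*$ has no zero in $B_R$. The sets

$$C_i'=C_i\setminus Z(\mu\mu^*),\qquad Q'=Q\setminus Z(S_0\mu^*)$$

are then nonempty connected subsets of $Z^*(S_1)$. The $C_i'$ cover $Z(S_1)\cap B_R$.

*Step 4: smooth the crossings.* Choose $G\in\mathcal D_0$ that is nonzero at every $p_i$, and put $S^\eta=S_1-\eta G$ for small $\eta>0$. By (1), the functions $u_1=S_0\mu^*/G$ and $u_2=\mu$ extend to holomorphic coordinates centred at $p_i$. On a small polydisc $\{|u_j|<2r\}$,

$$S^\eta=G\,(u_1u_2-\eta).$$

The zero set there is regular and connected, being an annulus times a polydisc. It contains the points $(\eta/r,r,0,\dots,0)$ and $(r,\eta/r,0,\dots,0)$. As $\eta\to0$, these converge to points of $C_i'$ and $Q'$, respectively.

Now let $\eta_n\to0$, and choose any two zeros of $S^{\eta_n}$ in $B_R$. Along a subsequence, they converge to points of some $C_i'$ and $C_j'$. Stability along $C_i'$, $Q'$ and $C_j'$, together with the annuli at $p_i$ and $p_j$, joins them inside $Z^*(S^{\eta_n})$ for large $n$. Hence $S^\eta\in O_R$ for all small $\eta>0$. ∎

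**Lemma 2.** *There are points $z_n\in\mathbb C^d\setminus X_0$ and weights $\epsilon_n>0$ with $\sum\epsilon_n<\infty$ such that every entire $u$ with $\sup_n\epsilon_n^2|u(z_n)|<\infty$ is constant.*

*Proof.* For $j\ge1$ and $l\ge0$, take a $2^{j-l}$-net of $B_{2^{j+1}}$ that avoids $X_0$ and has $O(2^{2dl})$ points. Give each point the weight $j^{-2}2^{-(2d+1)l}$. These weights are summable.

Let $u\not\equiv0$, $A=4d+2$ and $r=2^j$. As in Landau's proof of Bloch's theorem, let $z^*$ maximize $(2-|z|/r)^A|u(z)|$ on $B_{2r}$, and put $\tau=2-|z^*|/r$. Then $\tau^A|u(z^*)|\ge\max_{B_r}|u|$. Also, $|u|\le2^A|u(z^*)|$ within distance $\tau r/2$ of $z^*$.

By the Schwarz lemma, $|u|\ge|u(z^*)|/2$ within distance $c\tau r$ of $z^*$, where $c=2^{-A-3}$. Choose $l$ with $c\tau/2<2^{-l}\le c\tau$. Some point $z_n$ of the corresponding net satisfies

$$\epsilon_n^2|u(z_n)|\ge\tfrac12j^{-4}(c\tau/2)^A|u(z^*)|\ge c'j^{-4}\max_{B_{2^j}}|u| .$$

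So $\max_{B_{2^j}}|u|=O(j^4)$, and $u$ is constant by Cauchy's estimates. ∎

**Proposition 2.** *For all $S$ in a dense $G_\delta$ subset of $E_0\setminus\{0\}$, every $h\in E_0$ with $h/S$ entire lies in $\mathbb RS$.*

*Proof.* Let $(b_j)$ be an orthonormal basis of $E_0$. Let $A_{j,n}$ be the set of $S$ with $\|S\|\ge1/n$ for which some $h\in E_0$ satisfies

$$h\perp S,\qquad\|h\|\le n,\qquad\langle h,b_j\rangle=1,\qquad h/S\text{ entire}.$$

The nonzero $S$ violating the conclusion form exactly $\bigcup A_{j,n}$.

Each $A_{j,n}$ is closed. Let $S_l\to S$ have witnesses $h_l$, and pass to a weak limit $h$. The first three conditions persist. Every point of $\mathbb C^d$ is the centre of a circle, in some complex line, on which $S\neq0$. The maximum principle on that disc and its nearby translates shows that the entire functions $h_l/S_l$ are locally uniformly bounded. Hence $h/S$ is entire.

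It remains to show that the conclusion holds on a dense set. Of the functionals $\operatorname{Re}h(z_n)$ and $\operatorname{Im}h(z_n)$ on $E_0$, write one of larger norm as $L_n\langle h,v_n\rangle$, with $L_n>0$ and $\|v_n\|=1$. Given $S_0\in E_0$ and $r>0$, put

$$S=S_0+r\sum_n\epsilon_n\tau_nv_n,$$

where the $\tau_n$ are independent and uniform on $[-1,1]$. Then $\|S-S_0\|\le r\sum\epsilon_n$.

Conditioning on the other variables gives $\mathbb P(|\langle S,v_n\rangle|<r\epsilon_n^2)\le\epsilon_n$. By Borel–Cantelli, almost surely $|S(z_n)|\ge rL_n\epsilon_n^2$ for all large $n$. If $h=uS\in E_0$ with $u$ entire, then $|h(z_n)|\le2L_n\|h\|$ gives $\epsilon_n^2|u(z_n)|\le2\|h\|/r$ for these $n$. By Lemma 2, $u$ is constant. ∎

*Proof of Lemma 1.* By Baire's theorem, it suffices to treat $S\in\bigcap_{R\in\mathbb N}O_R$ satisfying Proposition 2. For such $S$, the set $Z(S)=Z^*(S)$ is a connected manifold containing $x_0$.

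After permuting coordinates, $Z(S)$ near $x_0$ is a graph $z_d=\phi(z')$. The function $\phi$ is holomorphic, and it is real for real $z'$ because $S$ is real. Suppose $h\in E$ vanishes on the real zeros of $S$ in $U$. Then $h(z',\phi(z'))$ vanishes for real $z'$ near $x_0'$, hence identically.

By the identity theorem, $h$ vanishes on all of $Z(S)$, so $h\in E_0$. Since every zero of $S$ is regular, $h/S$ is entire. Proposition 2 gives $h\in\mathbb RS$. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Every interpolant satisfies the stated constraints, and these constraints are closed. We prove the reverse inclusions.

For $S$ as in Lemma 1, let $Y_n$ be increasing finite subsets of $\{x\in U:S(x)=0\}$ with dense union. Put $X_n=X_0\cup Y_n$. By Lemma 1, the functions in $\mathcal H$ vanishing on every $X_n$ form the space $\mathcal H\cap\mathbb RS$. So the increasing projections $I_{X_n}$ converge strongly on $\mathcal H$ to the projection onto its orthogonal complement.

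(1) Let $g\in\mathcal H$ agree with $f$ on $X_0$. Choose $S$ from Lemma 1 close to $f-g\in E_0$, and rescale it so that its coefficient on $b$ is 1. Then $S=f-g'$, with $g'\in\mathcal H$ as close to $g$ as we wish. Since $f=g'$ on $X_n$ and $\mathcal H\cap\mathbb RS=\{0\}$,

$$I_{X_n}f=I_{X_n}g'\longrightarrow g' .$$

Hence $g\in\mathcal R$.

(2) Here $E=\mathcal H$, and

$$I_{X_n}f\longrightarrow f-\frac{\langle f,S\rangle}{\|S\|^2}\,S .$$

Let $g\ne f$ satisfy the constraints, and let $S\to f-g$. Since $\langle f,f-g\rangle=\|f-g\|^2$, the right-hand side tends to $g$. To obtain $g=f$, take nodes that become dense in $U$ and use analyticity. ∎

*Proof of Corollary 1.* (1) We may assume $X_0\subset\mathcal C$. A measure on $\mathcal C$ annihilating $\mathcal H$ has an entire Fourier transform vanishing on $\Omega$, so it is zero. Hence there are $g_n\in\mathcal H$ converging to $G$ uniformly on $\mathcal C$. The functions $g_n+I_{X_0}(G-g_n)$ have the same limit and lie in $\mathcal R$. Convergence in $\mathcal H$ implies uniform convergence, which proves the claim.

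(2) The function $r$ is the projection of $f$ onto $E_0$. By Theorem 1, the errors $S=f-g$ with $g\in\mathcal R$ are exactly the $S\in E_0$ with $\|S-r/2\|=\|r\|/2$. Evaluation at $x$ has norm $\sigma(x)$ on $E_0$. Maximizing $-S(x)$ over this sphere gives the formula. ∎

### B.4 Proof of Theorem 2

**Upper bound.** Vybíral [18, Corollary 2] proved that $M\circ M\succeq\mathbf 1\mathbf 1^\top/N$ for every real positive semidefinite $N\times N$ matrix $M$ with unit diagonal. A Gaussian kernel matrix is such an entrywise square. With $\alpha=K^{-1}\mathbf 1$,

$$\|I_X1\|^2=\mathbf 1^\top\alpha=\alpha^\top K\alpha\ge(\mathbf 1^\top\alpha)^2/N .$$

Hence $\sup|I_X1|\le\|I_X1\|\le\sqrt N$.

**Lower bound.** By restricting to a plane, we may take $d=2$.

*Coordinates.* Put $\zeta=(x_1+ix_2)/\sqrt2$ and $t=|\zeta|^2$. Expanding $k=e^{-t-t'}e^{\zeta\bar\zeta'+\bar\zeta\zeta'}$ shows that the functions $e^{-t}\zeta^j\bar\zeta^l/\sqrt{j!\,l!}$ form an orthonormal basis of the complexified $\mathcal H$.

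Fix $q\ge3$ and $n=100q^2$. Consider the dihedral group generated by $\zeta\mapsto e^{2\pi i/n}\zeta$ and $\zeta\mapsto\bar\zeta$. Its invariant functions have the orthonormal basis $e^{-t}e_j$, $e^{-t}\varphi_{jm}$ for $j\ge0$ and $m\ge1$, where

$$e_j=\frac{t^j}{j!},\qquad \varphi_{jm}=\frac{t^j(\zeta^{nm}+\bar\zeta^{nm})}{\sqrt{2\,j!\,(j+nm)!}} .$$

*The dataset.* Let $v=-e_1+(q-2)^{-1/2}\sum_{j=2}^{q-1}e_j$. For small $\delta>0$, consider the perturbed circle

$$\zeta^n+\bar\zeta^n=y_\delta(t),\qquad y_\delta(t)=\sqrt{2\cdot n!}\,\big(v(t)-v(\delta)\big).$$

For $t$ close enough to $\delta$, we have $|y_\delta(t)|<2t^{n/2}$. The curve then meets $\{|\zeta|^2=t\}$ in one orbit of $2n$ points. Let $X$ be the union of these orbits for $q$ distinct such values $t_1,\dots,t_q$. Then $|X|=200q^3$, and $I_X1$ is the invariant interpolant of least norm.

*The coalescing limit.* On the curve, $\zeta^{nm}+\bar\zeta^{nm}$ is the sum of the $m$-th powers of the roots of $w^2-y_\delta(t)w+t^n$. It is a polynomial in $t$, congruent to $y_\delta^m$ modulo $t^n$. Thus $\varphi_{jm}$ restricts to a polynomial $\varphi^\delta_{jm}(t)$. For complex $|t|\le1$ and $0\le\delta\le1$, it is bounded by $C^m/\sqrt{j!\,(nm)!}$, where $C$ depends only on $q$.

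These bounds are square-summable. Hence

$$T_\delta\theta=\sum\theta_je_j+\sum\theta_{jm}\varphi_{jm}^\delta$$

defines a bounded operator from $\ell^2$ to the bounded holomorphic functions on the unit disc, norm-continuous in $\delta$.

Interpolation means $T_\delta\theta=e^t$ at $t_1,\dots,t_q$. Write these conditions as divided differences of orders $j=0,\dots,q-1$, multiplied by $j!$, and let $\delta,t_1,\dots,t_q\to0$. The constraints converge in operator norm to

$$A\theta=\mathbf 1,\qquad A\theta=T_0\theta\bmod t^q .$$

Here $\mathbb R[t]/(t^q)$ is identified with $\mathbb R^q$ through the basis $e_0,\dots,e_{q-1}$. Since $A$ is onto, the least-norm solutions converge to $A^*a$, where $a=(AA^*)^{-1}\mathbf 1$.

The $\varphi_{jm}$ have mean zero on circles centred at 0. So the mean of $I_X1$ over $\{t=1\}$ converges to $\langle\pi,a\rangle$, where $\pi_j=e^{-1}/j!$.

*Estimating $a$.* Since $v(0)=0$ and $n\ge q$,

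$$AA^*=I+\sum_{j,m}v_{jm}v_{jm}^\top,\qquad v_{jm}=\sqrt{\frac{(2\cdot n!)^m}{2\,j!\,(j+nm)!}}\;t^jv^m \bmod t^q .$$

Here $v_{01}=v$ and $\|v\|^2=2$. Multiplication by $t$ has norm at most $q$. Since $e_ie_j=\binom{i+j}{i}e_{i+j}$, multiplication by $v$ has norm at most $\sum_i\binom qi=2^q$. Using $(j+nm)!\ge n^j(n!)^m2^{n(m-1)}$, we obtain

$$\|v_{jm}\|^2\le2\,\frac{(q^2/n)^j}{j!}\,\big(2^{2q+1-n}\big)^{m-1}.$$

The sum over $(j,m)\ne(0,1)$ is below $0.03$. Both $AA^*$ and $I+vv^\top$ dominate $I$, so their inverses differ by at most $0.03$ in norm. Therefore $a$ lies within $0.03\sqrt q$ of

$$(I+vv^\top)^{-1}\mathbf 1=\mathbf 1-\tfrac13\big(\sqrt{q-2}-1\big)v .$$

We have $\|\pi\|\le1$ and $\langle\pi,v\rangle\le-1/e+(q-2)^{-1/2}$. It follows that

$$\langle\pi,a\rangle\ge\Big(\frac1{3e}-0.03-o(1)\Big)\sqrt q\qquad(q\to\infty),$$

and the constant is positive. Take the largest $q$ with $200q^3\le N$, and nodes close enough to the limit. This proves the bound for large $N$. For bounded $N$, take $X=\{0\}$ and decrease $c$. ∎

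### B.5 Proof of Theorem 3

Fix $x$. Put $w=(K+\lambda I)^{-1}k_x$, $t_j=x_j-x$, and $W(\xi)=\sum_jw_je^{i\xi\cdot t_j}$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$. Since $\|\sum_jw_jk(x_j,\cdot)\|=\|W\|_\rho$,

$$|I_X^\lambda(f_0+c)(x)|\le\|f_0\|\,\|W\|_\rho+|c|\,|W(0)| .\tag{2}$$

Sobolev's inequality on the unit ball gives

$$|W(0)|\le C\sum_{|\alpha|\le d}\|\partial^\alpha W\|_\rho .\tag{3}$$

**Uniform bound.** The equations defining $w$ read $\int(1-W)\,\rho\,e^{-i\xi\cdot t_j}d\xi=\lambda w_j$. All derivatives of $(1-W)\rho$ are integrable. Integration by parts therefore gives, for every $\alpha$,

$$\int\partial^\alpha\big((1-W)\rho\big)\,\overline{\partial^\alpha W}\,d\xi=\lambda\sum_jw_j^2\,t_j^{2\alpha}\ge0 .$$

For $\alpha=0$, this yields $\|W\|_\rho\le1$. For $\alpha\ne0$, the Leibniz rule and Cauchy–Schwarz yield

$$\|\partial^\alpha W\|_\rho\le\sum_{\beta\le\alpha,\ \beta\ne\alpha}\binom\alpha\beta C_{\alpha-\beta}\,\|\partial^\beta(1-W)\|_\rho .$$

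By induction, every $\|\partial^\alpha W\|_\rho$ is bounded in terms of $\rho$ and $\alpha$ alone. With (2) and (3), this proves the first claim.

**Decay.** By the first claim, we may assume $R=\operatorname{dist}(x,X)\ge1$. Choose a Schwartz function $\chi$ such that $\int\chi(\eta)e^{i\eta\cdot t}d\eta$ equals 1 near $t=0$ and vanishes for $|t|\ge1$. Then $\int\chi=1$, and all higher moments of $\chi$ vanish.

Let $V=\partial^\alpha W$. Since every $|t_j|\ge R$,

$$\int V(\xi+\eta/R)\,\chi(\eta)\,d\eta=0 .$$

Expand $V(\xi+\eta/R)$ by Taylor's formula with integral remainder of order $m$. Only $V(\xi)$ and the remainder survive the integration. By the second hypothesis, translation by $h$ has norm at most $\sqrt{C'}(1+|h|)^{s/2}$ on $L^2(\rho)$. Minkowski's inequality now gives

$$\|V\|_\rho\le C''R^{-m}\sum_{|\beta|=m}\|\partial^\beta V\|_\rho\le C'''R^{-m},$$

with constants depending only on $\rho$, $\alpha$ and $m$. Substituting into (2) and (3) completes the proof. ∎
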